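# The Price of Convexity in Noise-Robust Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction tunes the threshold of a prediction set with the pinball loss, whose convexity gives access to online convex optimization. Under uniform label noise with a known rate, Xi et al. replace it with an unbiased *robust pinball loss*. However, this loss is not convex. In this work, we ask whether a convex loss can take its place if it may use $d$ parameters and an arbitrary rule for reading off the threshold. We show that no finite $d$ suffices, and we determine the price. If $\kappa$ is the probability that an observed label is wrong, the smallest worst-case coverage gap of a $d$-parameter convex loss is
$$(1+o(1))\,\frac{\kappa}{2(1-\kappa)\,d}\qquad(d\to\infty),$$
for every noise rate, coverage level and number of classes. The lower bound holds even for exact risk minimizers. We also propose the *staircase pinball loss*, a simple convex loss with which every no-regret learner attains the optimal order $1/d$ on i.i.d. streams with continuous scores.

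## 1 Introduction

Conformal prediction turns the scores of a classifier into prediction sets that contain the true label at a prescribed rate $1-\alpha$. In the online setting, the threshold defining these sets is usually learned with the pinball loss [1, 2]. This loss has two useful properties. Its risk is minimized at the correct threshold, and it is convex on every example. The second property allows general online learners to be used for calibration [3].

Label noise destroys the first property [4]. Xi et al. [5] restore it with the robust pinball loss, and prove that gradient updates on this loss attain the target coverage. However, the correction subtracts one convex function from another, and the second property is lost. Their regret analysis treats the corrected loss as convex, and its pathwise bound fails (Proposition 3.1). This raises a natural question: *can one loss be both convex and robust to label noise?*

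In this work, we answer the question for a broad class of losses. A loss may have $d$ parameters and may depend on all class scores and on the noise rate. It need not be unbiased, and any function may convert its parameters into a threshold. With clean labels, $d=1$ gives exact coverage. We prove that under any positive noise rate, every such convex loss has a worst-case coverage gap of order at least $1/d$.

We complement this with two constructions. The first is a sum of ordinary pinball losses and has the optimal order. The second attains the optimal constant. For example, take $1000$ classes, noise rate $0.15$ and $\alpha=0.1$, one of the settings in [5]. Every one-parameter convex loss then misses the target by at least $6.5$ percentage points on some distribution. Guaranteeing a gap of $0.2$ points requires at least $38$ parameters, and $89$ suffice.

Our contributions are the following:

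- We prove a lower bound on the coverage gap of every finite-dimensional convex loss under uniform label noise. The standard dimension bounds for convex surrogates [6, 7] do not exclude even $d=1$ here.
- We prove an asymptotically matching upper bound, including the constant.
- We give a simple convex loss that converts any no-regret learner into a noise-robust conformal predictor whose gap has the optimal order in $d$.

## 2 Preliminary

**Online conformal prediction.** There are $K\ge2$ classes, and $\alpha\in(0,1)$. An example consists of a vector $s\in[0,1]^K$ of non-conformity scores and a true label $Y$, with joint distribution $P$. A threshold $\tau$ gives the prediction set $\{y:s_y\le\tau\}$. Its coverage is $F(\tau)$, where $F$ is the distribution function of $S=s_Y$. The pinball loss
$$l_\beta(\tau,S)=(1-\beta)(\tau-S)_++\beta(S-\tau)_+$$
has the $\beta$-quantiles of $S$ as its risk minimizers. For a stream with prediction sets $\mathcal C_t$, the expected coverage error is
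$$\mathrm{ExErr}(T)=\Big|\frac1T\sum_{t=1}^T\mathbb P\{Y_t\notin\mathcal C_t\}-\alpha\Big|.$$

Given a tolerance $\gamma\ge0$, we call $\tau$ *too low* if $F(\tau)<1-\alpha-\gamma$, and *too high* if $F(\tau-)>1-\alpha+\gamma$. Otherwise $\tau$ is *$\gamma$-valid*. Every exact $(1-\alpha)$-quantile is $0$-valid, so tied scores are not penalized.

**Uniform label noise.** With known probability $\epsilon\in(0,1)$, independently of the example, $Y$ is replaced by an independent uniform label $\bar Y$. The observed label $\tilde Y$ is therefore wrong with probability
$$\kappa=\epsilon(1-1/K).$$
Let $\tilde F$ and $\bar F$ be the distribution functions of $\tilde S=s_{\tilde Y}$ and $\bar S=s_{\bar Y}$. Let $W$ be that of the score of a uniformly chosen wrong label. Then
$$\tilde F=(1-\epsilon)F+\epsilon\bar F=(1-\kappa)F+\kappa W,\qquad \bar F=\tfrac1KF+(1-\tfrac1K)W.\tag{1}$$
The robust pinball loss of [5] is
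$$\tilde l(\tau;s,\tilde Y)=\frac{l_{1-\alpha}(\tau,\tilde S)}{1-\epsilon}-\frac{\epsilon}{K(1-\epsilon)}\sum_{y=1}^Kl_{1-\alpha}(\tau,s_y).$$
Its right derivative is $\hat F(\tau)-(1-\alpha)$, where
$$\hat F(\tau)=\frac1{1-\epsilon}\Big(\mathbb 1\{\tilde S\le\tau\}-\frac\epsilon K\sum_{y=1}^K\mathbb 1\{s_y\le\tau\}\Big),\qquad\mathbb E\hat F(\tau)=F(\tau).\tag{2}$$

**Convex losses.** We consider a loss $L(u;s,\tilde Y)$ with a parameter $u\in U$, together with an arbitrary *link* $\psi:U\to\mathbb R$ that outputs the threshold.

**Assumption 2.1.** The set $U\subset\mathbb R^d$ is nonempty, compact and convex. For each label, $L$ is continuous on $\mathbb R^d\times[0,1]^K$ and convex in $u$.

The risk is $R_P(u)=\mathbb E L(u;s,\tilde Y)$. We say that $(L,\psi)$ has *gap at most $\gamma$* if $\psi(u)$ is $\gamma$-valid for every $P$ and every minimizer $u$ of $R_P$ over $U$. Our object of study is
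$$\Gamma_d=\inf\{\gamma:\text{ some }(L,\psi)\text{ satisfying Assumption 2.1 has gap at most }\gamma\}.$$
The pair $(L,\psi)$ may depend on $K$, $\epsilon$ and $\alpha$. Adding unused coordinates shows that $\Gamma_d$ is nonincreasing. The constant thresholds $1$ and $0$ show that $\Gamma_d\le\min\{\alpha,1-\alpha\}$.

## 3 The impact of convexity on coverage

By (2), the derivative of the robust pinball loss drops whenever $\tau$ passes a score different from $\tilde S$. This has a concrete consequence.

**Proposition 3.1.** *Run online gradient descent on the robust pinball loss, starting from $\tau_1=1/4$ with a constant learning rate $0<\eta<1/4$. There is a sequence of observations such that, for every $T$,*
$$\sum_{t=1}^T\big(\tilde l_t(\tau_t)-\tilde l_t(1)\big)\ge\frac{\kappa(\alpha T-1)}{2(1-\epsilon)}-\frac34 .$$

**Interpretation.** The proof is in Appendix B.1. Taking $\eta=T^{-1/2}$ shows that the regret bound of [5, Proposition B.1] does not hold for every realization of the noisy labels. Its proof infers convexity after restating the loss with a plus sign. The coverage results of [5] do not use convexity and are unaffected.

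Our main lower bound shows that redesigning the loss cannot remove this difficulty.

**Proposition 3.2.** *For every $d\ge1$,*
$$\Gamma_d\ge\min\Big\{\alpha,\ 1-\alpha,\ \frac{\kappa}{2(d+\kappa)}\Big\}
\quad\text{and}\quad
\Gamma_d\ge\min\Big\{\frac{\alpha}{2K},\ 1-\alpha,\ \frac{\kappa}{2((1-\kappa)d+K)}\Big\}.$$
*More precisely, let $\gamma>0$ be smaller than one of these bounds. For every loss satisfying Assumption 2.1, there are two finitely supported distributions that share a risk minimizer but have no $\gamma$-valid threshold in common.*

**Interpretation.** The first bound is useful for small $d$ and the second for large $d$. Neither comes from a shortage of data, since the minimizer is exact. Nor is information missing from the noisy labels: the robust pinball risk equals the clean pinball risk, so its minimizers have gap zero. The gap is caused by requiring convexity on every observation.

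**Proof Sketch.** The proof is in Appendix B.2. We start with many scores tied at $1/2$, and lower them slightly on one small packet of examples at a time. An example is a *decoy* if the lowered scores belong to wrong labels, and *genuine* if they include the true label. Only genuine examples change the coverage.

After noise, the decoy distribution contains a fixed fraction of the genuine one. Convexity then implies that a minimizer which ignores a packet of decoys also ignores a proportional packet of genuine examples. Hence a loss with a small gap must react to every packet. We place each packet at a much finer scale than the previous ones, which makes the reactions independent. A loss with $d$ parameters can react only $d$ times.

## 4 Method

### 4.1 Staircase pinball loss

By (1), $F$ is a weighted difference of $\tilde F$ and $\bar F$. Quantiles of these two distributions can be learned with convex losses, so we leave the subtraction to the link. For $k\ge1$, set
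$$\beta_i=(1-\kappa)(1-\alpha)+\frac{(2i-1)\kappa}{2k},\qquad x_i=\frac{1-\alpha}K+\frac ik\Big(1-\frac1K\Big).$$
For $u=(q_1,\dots,q_k,\rho_1,\dots,\rho_{k-1})\in[0,1]^{2k-1}$, define the *staircase pinball loss* and its link by
$$L(u;s,\tilde Y)=\sum_{i=1}^kl_{\beta_i}(q_i,\tilde S)+\frac1K\sum_{i=1}^{k-1}\sum_{y=1}^Kl_{x_i}(\rho_i,s_y),$$
$$\psi(u)=\mathrm{Leb}\big\{\tau\in[0,1):\ \#\{i:q_i\le\tau\}\le\#\{i:\rho_i\le\tau\}\big\}.$$
The link can be computed by sorting. It is $1$-Lipschitz in the $\ell_1$ norm, because moving one coordinate by $h$ changes the counts only on an interval of length $h$.

**Proposition 4.1.** *The staircase pinball loss has gap at most $\kappa/(2k(1-\epsilon))$. Consequently,*
$$\Gamma_d\le\frac{\kappa}{2(1-\epsilon)\lceil d/2\rceil}.$$

**Interpretation.** The proof is in Appendix B.3. As $\epsilon\to0$, the ratio between this bound and the first bound of Proposition 3.2 tends to $d/\lceil d/2\rceil\le2$. For $d=1$ the ratio tends to one. Thus the ordinary pinball loss at level $(1-\kappa)(1-\alpha)+\kappa/2$ is the best one-parameter convex loss, to first order in the noise rate.

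### 4.2 The optimal constant

The staircase loss spends about half of its parameters on $\bar F$. Almost all of these can be saved by letting the level of each quantile depend on the quantiles found earlier.

**Proposition 4.2.** *If $M\ge1$ is an integer and $d\ge M^2+13M/(1-\epsilon)$, then*
$$\Gamma_d\le\frac{\kappa}{2(1-\kappa)M^2}.$$

**Proof Sketch.** The proof is in Appendix B.4. Noisy quantiles cut the relevant range into $M$ blocks. In each block, a chain of $M+1$ further quantiles sweeps from one end toward the other, with levels corrected through (2). Either the sweeps certify a valid endpoint, or they single out one block. That block is resolved with $O(M)$ parameters shared by all blocks. Lemma C.6 turns this adaptive procedure into a single convex loss.

Taking $M=\lfloor\sqrt d-7/(1-\epsilon)\rfloor$ and using the second bound of Proposition 3.2 gives our main result.

**Theorem 4.3.** *For every fixed $K\ge2$ and $\alpha,\epsilon\in(0,1)$, as $d\to\infty$,*
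$$\Gamma_d=\frac{\kappa}{2(1-\kappa)\,d}\,\big(1+O(d^{-1/2})\big).$$

### 4.3 Convergence of no-regret learners

We now return to the online setting, with i.i.d. examples and independent noise. A learner chooses $u_t\in U$ from past noisy observations and uses the threshold $\psi(u_t)$. It is *no-regret* if
$$\mathbb E\Big[\sum_{t\le T}L(u_t;s_t,\tilde Y_t)-\min_{u\in U}\sum_{t\le T}L(u;s_t,\tilde Y_t)\Big]\le o(T).$$

**Proposition 4.4.**

1. *If $F$ is continuous, every no-regret learner for the staircase pinball loss satisfies $\limsup_T\mathrm{ExErr}(T)\le\kappa/(2k(1-\epsilon))$.*
2. *Let $L$ satisfy Assumption 2.1 and be strictly convex in $u$. Let $\psi$ be continuous, and let $0\le\gamma<\Gamma_d$. Then there is a distribution with continuous $F$ on which every no-regret learner has $\lim_T\mathrm{ExErr}(T)>\gamma$.*

The proof is in Appendix B.5.

## 5 Conclusion

We asked whether the robust pinball loss has a convex substitute. Under uniform label noise, no finite-dimensional convex loss gives exact coverage, and the best gap with $d$ parameters is asymptotically $\kappa/(2(1-\kappa)d)$. The non-convexity of the robust pinball loss is therefore necessary for its exactness. When convexity is required, the staircase pinball loss attains the optimal order with any no-regret learner.

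**Limitation.** The lower bound concerns minimization of a fixed loss, and does not constrain algorithms that linearize a loss at their current iterate. Its hard instances have scores clustered at very fine scales, so a known density bound may permit smaller gaps. Proposition 4.2 uses exact minimizers and a link that need not be continuous. For continuous links, our bounds determine the asymptotic constant only up to a factor $2(1-\kappa)/(1-\epsilon)$.

## A Related work

**Noise-robust conformal prediction.** Inverting the noise as in (1) underlies the offline corrections of [8, 9] and the online correction of [5], which is the closest work to ours. Wang et al. [10] study corrupted coverage feedback, and Liu et al. [11] reduce coverage to regret. These works design calibration algorithms. We study which losses can have the correct threshold as their minimizer.

**Convexity under label noise.** The robust pinball loss is an instance of the unbiased correction of [12, 13], where sufficient conditions for a corrected loss to remain convex are also given. Long and Servedio [14] show that random noise defeats convex potential minimization for linear classification. Their result concerns a particular form of loss and a restricted predictor class. Ours allows any continuous convex loss and any link.

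**Dimension of convex surrogates.** The lower bounds of [6, 7] use the fact that a minimizer remains optimal on a set of distributions defined by $d$ linear equations. Lemma C.1 is their argument. On its own, it gives nothing here. If $\tau$ is a quantile of $P$, then $P$ satisfies one equation $P(S<\tau)+\theta P(S=\tau)=1-\alpha$ with $\theta\in[0,1]$, and every solution has $\tau$ as a quantile. Invertible noise preserves this property. Our additional ingredients are the exchange argument of Lemma C.4 and its repetition across scales. The staircase link adapts the monotone rearrangement of [15].

## B Omitted proofs

### B.1 Proof for Proposition 3.1

Present $s=(0,\dots,0)$ if $\tau_t\ge1/4$, and $s=(1,\frac12,\dots,\frac12)$ otherwise, always with $\tilde Y=1$. By (2), the first loss has slope $\alpha$ on $(0,1)$. The second has slope $\alpha-1$ on $(0,\frac12)$ and slope $\alpha-1-\kappa/(1-\epsilon)$ on $(\frac12,1)$.

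By induction, $|\tau_t-1/4|\le\eta$. The gradients $g_t$ therefore satisfy $g_t(\tau_t-1/4)\ge0$ and $|\sum_tg_t|=|\tau_1-\tau_{T+1}|/\eta\le1$. If the second observation occurs $n$ times, then $\sum_tg_t=\alpha T-n$, so $n\ge\alpha T-1$. The claim follows from
$$\sum_t\big(\tilde l_t(\tau_t)-\tilde l_t(1)\big)=\sum_tg_t\big(\tau_t-\tfrac14\big)-\frac34\sum_tg_t+\frac{\kappa n}{2(1-\epsilon)}.\qquad\square$$

### B.2 Proof for Proposition 3.2

We use the notation and Lemmas C.1–C.4 of Appendix C. Write $\mathrm{cov}(\mu)=\mu\{s_Y<1/2\}$. It suffices to find distributions $P^-$ and $P^+$ with a common risk minimizer and
$$\mathrm{cov}(P^-)<1-\alpha-\gamma,\qquad\mathrm{cov}(P^+)>1-\alpha+\gamma.\tag{3}$$
Indeed, every $\tau<1/2$ is then too low for $P^-$, and every $\tau\ge1/2$ is too high for $P^+$.

**Parameters.** Let $g\in\{1,K-1\}$, and split $\{2,\dots,K\}$ into groups $J_1,\dots,J_g$ of equal size. Put
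$$n=\lceil d/g\rceil,\qquad\lambda=\frac{\epsilon/K}{(1-\epsilon)/|J_1|+\epsilon/K}=\frac{\kappa}{g(1-\epsilon)+\kappa}.$$
We prove (3) whenever
$$0<\gamma<\min\Big\{\frac{\alpha}{2g-1},\ 1-\alpha,\ \frac{\lambda}{2(n+g\lambda)}\Big\}.\tag{4}$$
For $g=1$ we have $\lambda\ge\kappa$, which gives the first bound. For $g=K-1$ we have $g\lambda=\kappa/(1-\kappa)$ and $gn\le d+g$, which gives the second.

By (4), we can choose $m$, $\sigma$ and $p$ such that
$$2\gamma<\lambda m<\sigma,\qquad nm<1-g\sigma,\qquad g\sigma<\alpha+\gamma,$$
$$0<p<1-\alpha-\gamma,\qquad p+\lambda m>1-\alpha+\gamma.\tag{5}$$
Next choose a small $\xi>0$ with $n\xi+\lambda m<\sigma$, and then a small $\delta>0$.

**Initial distribution.** Let $\mathrm{Un}_a$ be the uniform distribution on $J_a$. For $0\le a\le g$, let $w_a$ be the measure on labels that puts mass $1-g\sigma$ on label $1$ and equals $\sigma\sum_{b>a}\mathrm{Un}_b$ elsewhere. Thus $w_0$ is a probability distribution and $w_{a-1}=w_a+\sigma\mathrm{Un}_a$.

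Under $P_0$, the label has law $w_0$ and is independent of the scores. The scores satisfy $s_2=\dots=s_K=1/2$. The score $s_1$ equals $0$ with probability $p/(1-g\sigma)<1$, and equals $1$ otherwise. Hence $\mathrm{cov}(P_0)=p$.

**Stages.** We run $d$ stages, grouped into at most $g$ consecutive phases of $n$ stages each. The last phase may be incomplete. After $i$ stages, either we have found (3), or we hold a distribution $P_i$ of rank at least $i$. We also track a nominal distribution $P_i^\circ$, which omits the small perturbations $x$ of Lemma C.3. We start with $P_0^\circ=P_0$.

At the start of phase $a$, the nominal distribution dominates $\pi\otimes w_{a-1}$. Here $\pi$ is a finitely supported law of score vectors that equal $1/2$ on $J_a\cup\dots\cup J_g$. Let $\pi_j$ be obtained from $\pi$ by lowering the scores in $J_a$ to $1/2-2^{-j-1}$. Define the decoy and genuine distributions
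$$D_j=\pi_j\otimes\frac{w_a}{1-a\sigma},\qquad G_j=\pi_j\otimes\mathrm{Un}_a,$$
and define $D$ and $G$ in the same way from $\pi$. Then
$$\mathrm{cov}(D_j)=\mathrm{cov}(D),\qquad\mathrm{cov}(G_j)=1,\qquad\mathrm{cov}(G)=0.$$
Given the scores, each noisy label has probability at least $\epsilon/K$ under $D_j$, and at most $(1-\epsilon)/|J_a|+\epsilon/K$ under $G_j$. Therefore $\tilde D_j\ge\lambda\tilde G_j$.

At each stage of the phase, apply Lemma C.3 to $P_i$ with
$$\mu=mD+(\xi+\lambda m)G,\qquad\mu_j=mD_j+\xi G_j+\lambda mG.$$

*Case 1: alternative (i) holds.* Set $P_{i+1}=P_i+x-\mu+\mu'$ and $P_{i+1}^\circ=P_i^\circ-\mu+\mu'$. The new distribution has rank at least $i+1$, and its value of $\mathrm{cov}$ has changed by at most $\xi+\delta$. The moved decoys keep their label law, independently of their scores. So at the end of the phase, the nominal distribution dominates $\pi'\otimes w_a$ for a finite mixture $\pi'$ of $\pi$ and the $\pi_j$. This is what the next phase requires.

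*Case 2: alternative (ii) holds.* Its point $u$ minimizes the risk of some $P^-=P_i+x-\mu+\mu_j$. By Lemma C.4, $u$ also minimizes the risk of some $P^+=P_i+x'-\mu+\nu$, where
$$\nu\ge(1-\delta)\big(mD+(\xi+\lambda m)G_{j'}\big)$$
for some $j'$. Hence
$$\mathrm{cov}(P^-)\le\mathrm{cov}(P_i)+\xi+\delta,\qquad\mathrm{cov}(P^+)\ge\mathrm{cov}(P_i)+\lambda m-2\delta.\tag{6}$$
Since $|\mathrm{cov}(P_i)-p|\le d(\xi+\delta)$, conditions (5) give (3) when $\xi$ and $\delta$ are small.

**Final step.** Suppose that all $d$ stages end in Case 1. Apply Lemma C.3 to $P_d$ with $\mu=\lambda mG$, using $G$ from the last phase. Take $\mu_j=\mu$ for odd $j$ and $\mu_j=\lambda mG_j$ for even $j$. Lemma C.1 excludes alternative (i). Alternative (ii), used with one odd and one even index, gives two distributions that share a minimizer and satisfy (6). This again proves (3).

**Available mass.** It remains to check the hypothesis of Lemma C.3 that $P_i-\mu$ is positive on the support of $P_i$. We have $nm<1-g\sigma$ and $n\xi+\lambda m<\sigma$. So in every application, $\mu\le(1-\zeta)P_i^\circ$ for a constant $\zeta>0$ independent of $\delta$. In particular, $P_{i+1}^\circ\ge\zeta P_i^\circ$. Induction gives $|P_i-P_i^\circ|\le e_iP_i^\circ$, where
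$$e_0=0,\qquad e_{i+1}=\frac{e_i+\delta(1+e_i)}{\zeta}.$$
For small $\delta$, we have $e_i<\zeta$ for all $i\le d$. Then $P_i$ and $P_i^\circ$ have the same support, and $P_i-\mu\ge(\zeta-e_i)P_i^\circ$. $\square$

### B.3 Proof for Proposition 4.1

Let $\gamma=\kappa/(2k(1-\epsilon))$. At a risk minimizer, $q_i$ is a $\beta_i$-quantile of $\tilde S$ and $\rho_i$ is an $x_i$-quantile of $\bar S$. The levels satisfy
$$\beta_i-\epsilon x_{i-1}=(1-\epsilon)(1-\alpha+\gamma),\qquad\beta_i-\epsilon x_i=(1-\epsilon)(1-\alpha-\gamma).\tag{7}$$
Fix $\tau$, and let $a=\#\{i:q_i\le\tau\}$ and $b=\#\{i:\rho_i\le\tau\}$.

**Case 1: $a\le b$.** We show that $F(\tau)\le1-\alpha+\gamma$, and may assume $F(\tau)\ge1-\alpha$. Some $i\le b+1$ has $q_i>\tau$, so $\tilde F(\tau)\le\beta_{b+1}$. If $b\ge1$, some $i\ge b$ has $\rho_i\le\tau$, so $\bar F(\tau)\ge x_b$. If $b=0$, the same inequality follows from $\bar F\ge F/K$. Now apply (1) and (7).

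**Case 2: $a>b$.** We show that $F(\tau)\ge1-\alpha-\gamma$, and may assume $F(\tau)\le1-\alpha$. Some $i\ge b+1$ has $q_i\le\tau$, so $\tilde F(\tau)\ge\beta_{b+1}$. If $b\le k-2$, some $i\le b+1$ has $\rho_i>\tau$, so $\bar F(\tau)\le x_{b+1}$. If $b=k-1$, the same inequality follows from $\bar F\le F/K+1-1/K$. Again apply (1) and (7).

Lemma C.5 with $l=0$ and $r=1$ shows that $\psi(u)$ is $\gamma$-valid. The bound on $\Gamma_d$ follows by taking $k=\lceil d/2\rceil$. $\square$

### B.4 Proof for Proposition 4.2

Let $\gamma=\kappa/(2(1-\kappa)M^2)$. We may assume $\gamma<\min\{\alpha,1-\alpha\}$. Put
$$\beta_0=(1-\kappa)(1-\alpha),\qquad\beta_\pm=(1-\kappa)(1-\alpha\pm\gamma),\qquad h=\beta_+-\beta_-=\kappa/M^2.$$
We specify a sequence of queries for Lemma C.6, with a sufficiently small accuracy $\delta$. Throughout, "too low", "too high" and "valid" refer to the tolerance $\gamma+\delta/(1-\kappa)$. Letting $\delta\to0$ then proves the claim.

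Fix a smooth probability density $\varphi$ with compact support in $(0,1)$. For $l<r$, write
$$\langle F\rangle_{l,r}=\int_0^1F(l+x(r-l))\,\varphi(x)\,dx,$$
and likewise for other functions. Define $\hat W$ by $\kappa\hat W(\tau)=\mathbb 1\{\tilde S\le\tau\}-(1-\kappa)\hat F(\tau)$. The averages $\langle\hat F\rangle_{l,r}$ and $\langle\hat W\rangle_{l,r}$ are bounded and smooth in $(l,r,s)$. Their means are $\langle F\rangle_{l,r}$ and $\langle W\rangle_{l,r}$, so these means may appear in query levels. All levels below lie in a fixed compact subset of $(0,1)$.

**Step 1: blocks.** For $b=0,\dots,M$, query the quantile $c_b$ of $\tilde S$ at level $\beta_0+\kappa b/M$. For small $\delta$, these answers are nondecreasing in $b$. By (1), $c_0$ is not too high and $c_M$ is not too low. Block $b$ is $[c_{b-1},c_b)$, and
$$\tilde F(c_b-)-\tilde F(c_{b-1})\le Mh+2\delta.\tag{8}$$

**Step 2: directions.** If block $b$ is nonempty, query the uniform distribution at level $\frac14+\frac12\langle F\rangle_{c_{b-1},c_b}$. An affine function $e_b$ of the answer is then within $2\delta$ of $\langle F\rangle_{c_{b-1},c_b}-(1-\alpha)$. Since $F$ is monotone,
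$$e_b<\gamma/2\ \Rightarrow\ c_{b-1}\text{ is not too high},\qquad e_b>-\gamma/2\ \Rightarrow\ c_b\text{ is not too low}.\tag{9}$$

**Step 3: sweeps.** Each block has $M+1$ further queries. The following two cases are disjoint open conditions, so they can share these queries.

*Forward sweep, when $e_b<0$.* Set $l_0=c_{b-1}$. As long as $i\le M$ and $l_i<c_b$, let $l_{i+1}$ be the quantile of $\tilde S$ at level $\beta_++\kappa\langle W\rangle_{l_i,c_b}$. The sweep *arrives* if some $l_i\ge c_b$. In that case,
$$\tilde F(c_b-)\le\beta_++\kappa W(c_b-)+\delta,$$
so $c_b$ is not too high, by (1).

If the sweep does not arrive, then $c_b$ is not too low. Otherwise $F(l_i)<1-\alpha-\gamma$ for all $i$, and
$$\tilde F(l_{i+1})\ge\beta_++\kappa W(l_i)-\delta\ge\tilde F(l_i)+h-\delta.$$
Summing over the $M+1$ steps contradicts (8) once $(M+3)\delta<h$.

*Backward sweep, when $e_b>0$.* Set $r_0=c_b$. As long as $i\le M$ and $r_i>c_{b-1}$, let $r_{i+1}$ be the quantile of $\tilde S$ at level $\beta_-+\kappa\langle W\rangle_{c_{b-1},r_i}$. The sweep arrives if some $r_i\le c_{b-1}$. In that case, $\tilde F(c_{b-1})\ge\beta_-+\kappa W(c_{b-1})-\delta$, so $c_{b-1}$ is not too low.

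If the sweep does not arrive, then $c_{b-1}$ is not too high. Otherwise
$$\tilde F(r_{i+1}-)\le\beta_-+\kappa W(r_i-)+\delta\le\tilde F(r_i-)-h+\delta$$
for all $i\le M$, which again contradicts (8).

Call a nonempty block *flagged* if $|e_b|<\gamma/2$, or if its sweep runs and does not arrive. By (9) and the above, a flagged block has $c_{b-1}$ not too high and $c_b$ not too low.

**Step 4: one shared refinement.** Being flagged is an open condition on the coordinates introduced so far. Choose a continuous function $\chi_b\ge0$ of those coordinates that is positive exactly when block $b$ is flagged. The open sets $\{\chi_b>\sum_{b'\ne b}\chi_{b'}\}$ are disjoint, so they can share the following queries.

Let $N=\lceil4M/(1-\epsilon)\rceil$. On the $b$-th of these sets, let $y_0<\dots<y_N$ be equally spaced from the level of $c_{b-1}$ to the level of $c_b$. Set $q_0=c_{b-1}$ and $q_N=c_b$. For $0<i<N$, query the quantile $q_i$ of $\tilde S$ at level $y_i$. For $1\le i\le N$, query the quantile $\rho_i$ of $\bar S$ at level
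$$\frac{y_i-(1-\epsilon)(1-\alpha)}{\epsilon}\in\Big[\frac{1-\alpha}K,\ 1-\frac\alpha K\Big].$$

For small $\delta$, the $q_i$ are nondecreasing. For $\tau\in[q_{i-1},q_i)$ we have $y_{i-1}-\delta\le\tilde F(\tau)\le y_i+\delta$. Also $(y_i-y_{i-1})/(1-\epsilon)\le\gamma/2$. By (1),
$$\tau\ge\rho_i\ \Rightarrow\ F(\tau)\le1-\alpha+\frac{2\delta}{1-\epsilon},\qquad
\tau<\rho_i\ \Rightarrow\ F(\tau)\ge1-\alpha-\frac\gamma2-\frac{2\delta}{1-\epsilon}.$$
Let $\Omega$ be the set of points of the block for which the first condition holds. By Lemma C.5, $c_{b-1}+\mathrm{Leb}(\Omega)$ is valid.

**Step 5: the link.**

- If exactly one block is flagged, Step 4 is active for it. Output the threshold found there.
- If at least two blocks are flagged, let $b<b'$ be the first two and output $c_b$. It is not too low. It is not too high because $c_b\le c_{b'-1}$.
- If no block is flagged, every nonempty block has a sweep that arrives. Output $c_{b-1}$ for the first block $b$ with a backward sweep, or $c_M$ if there is none. This point is not too low. All earlier blocks are empty or have a forward sweep that arrives, so it is not too high.

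The number of queries is
$$(M+1)+M+M(M+1)+(2N-1)\le M^2+\frac{13M}{1-\epsilon}.\qquad\square$$

### B.5 Proof for Proposition 4.4

Since $u_t$ is independent of the current example, no regret implies $\frac1T\sum_t\mathbb E[R_P(u_t)-\min_UR_P]\to0$. Let $\phi$ be continuous on $U$, and let $\phi^*$ be its maximum over the risk minimizers. By compactness, for each $\delta>0$ there is a constant $C$ such that $\phi\le\phi^*+\delta+C(R_P-\min_UR_P)$ on $U$. Hence
$$\limsup_T\frac1T\sum_{t=1}^T\mathbb E\phi(u_t)\le\phi^*.\tag{10}$$
The coverage probability at time $t$ is $\mathbb EF(\psi(u_t))$. Part 1 follows from Proposition 4.1 and (10), with $\phi=\pm F\circ\psi$.

For part 2, choose $P$ whose unique minimizer $u$ gives a threshold $\tau=\psi(u)$ that is not $\gamma$-valid. Obtain $P_n$ by replacing each $s_y$ with $(1-1/n)s_y+V/n$, where $V$ is independent and uniform on $[0,1]$. Its distribution function $F_n$ is continuous and satisfies $F(x-1/n)\le F_n(x)\le F(x+1/n)$.

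The risks converge uniformly on $U$, so their unique minimizers $u^{(n)}$ converge to $u$. Thus every limit point of $F_n(\psi(u^{(n)}))$ lies in $[F(\tau-),F(\tau)]$. For large $n$, it follows that $|F_n(\psi(u^{(n)}))-(1-\alpha)|>\gamma$. By (10), this quantity is the limit of $\mathrm{ExErr}(T)$ for every no-regret learner on $P_n$. $\square$

## C Helpful lemmas

In Lemmas C.1–C.4, the loss satisfies Assumption 2.1, all measures are finitely supported, and minimization is over $U$. We use three standard facts [16]:

- The subdifferential of a sum of convex functions is the sum of their subdifferentials when all but one are finite everywhere.
- A finite convex function on $\mathbb R^r$ is differentiable almost everywhere.
- A continuous convex–concave function on a product of compact convex sets has a saddle point.

For a signed measure $\mu$ on pairs $(s,Y)$, let $\tilde\mu$ be its image under the noise, and put $R_\mu(u)=\int L(u;\cdot)\,d\tilde\mu$. This is linear in $\mu$, and it is convex in $u$ whenever $\tilde\mu\ge0$. If nonnegative measures $\mu_j$ converge weakly to $\mu$, then $R_{\mu_j}\to R_\mu$ uniformly on compact sets. Write $f(P)=\min_UR_P$.

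We say that a distribution $P$ has *rank at least $r$* if the following holds. There is an $r$-dimensional space $E$ of signed measures, of total mass zero and supported on the support of $P$, and a linear function $c$ on $E$, such that $x\mapsto f(P+x)-c(x)$ has a strict local maximum at $0$. Every $P$ has rank at least $0$.

**Lemma C.1** (after [6, 7])**.** *No distribution has rank at least $d+1$.*

*Proof.* Let $u$ minimize $R_P=\sum_zP(z)R_z$, where $R_z$ is the risk of the point mass at $z$. There are subgradients $v_z\in\partial R_z(u)$ such that $-\sum_zP(z)v_z$ is normal to $U$ at $u$. If $\dim E>d$, some nonzero $x\in E$ has $\sum_zx(z)v_z=0$. Then $u$ minimizes $R_{P+tx}$ for all small $|t|$. So $f(P+tx)$ is affine in $t$, which excludes a strict maximum. $\square$

**Lemma C.2.** *Let $x\mapsto P_x$ be an affine map from a compact convex set $B\subset\mathbb R^r$ to the distributions on a fixed finite set. Suppose that, for some linear $c$, all maximizers of $f(P_x)-c(x)$ are interior to $B$. Then some $P_x$ has rank at least $r$.*

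*Proof.* By compactness, the hypothesis persists under small changes of $c$. The function $c\mapsto\max_{x\in B}[f(P_x)-c(x)]$ is convex, and each maximizer $x$ gives the subgradient $-x$. Choosing $c$ at a point of differentiability makes the maximizer $x$ unique.

The affine map is injective, since otherwise the objective would be affine along a segment through $x$. Since $x$ is interior, the support of $P_x$ contains the support of every $P_{x'}$. Take $E$ to be the image of the linear part of the map. $\square$

**Lemma C.3.** *Let $P$ have rank at least $r$. Let $0\le\mu\le P$, with $P-\mu$ positive on the support of $P$. Let $\mu_j\ge0$ have the same mass as $\mu$ and converge weakly to it. Fix $\delta>0$, and call a signed measure $x$ small if it has mass zero, $|x|\le\delta P$ and $P+x-\mu\ge0$. Then at least one of the following holds.*

*(i) For some small $x$ and some $\mu'\in\mathrm{conv}\{\mu_j\}$, the distribution $P+x-\mu+\mu'$ has rank at least $r+1$.*

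*(ii) There are a finite convex function $H$ and a point $u$ that minimizes $H+R_{\mu_j}$ for all large $j$. Moreover, whenever $u$ minimizes $H+R_\nu$ for a measure $\nu\ge0$ of the same mass as $\mu$, it minimizes $R_{P+x-\mu+\nu}$ for some small $x$.*

*Proof.* Take $E$ and $c$ from the definition of rank. Let $B\subset E$ be a closed ball around $0$, consisting of small measures, on which $0$ is the unique maximizer of $f(P+x)-c(x)$. Define the convex function
$$H(u)=\max_{x\in B}\big[R_{P+x-\mu}(u)-c(x)\big].$$
For $\nu\ge0$ of the same mass as $\mu$, the minimax theorem gives
$$h(\nu):=\min_U(H+R_\nu)=\max_{x\in B}\big[f(P+x-\mu+\nu)-c(x)\big].\tag{11}$$
Any minimizer on the left and any maximizer on the right form a saddle point. This proves the last assertion in (ii).

After discarding finitely many $j$, uniform convergence ensures that all maximizers in (11) are interior to $B$, for every $\nu\in\Xi=\mathrm{conv}\{\mu_j\}$. The function $h$ is concave on $\Xi$.

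Suppose that $h$ is not affine on $\Xi$. Then there are a segment $(\nu_t)_{t\in[0,1]}$ in $\Xi$ and a slope $b$ such that $h(\nu_t)-bt$ has only interior maximizers. So all maximizers of $f(P+x-\mu+\nu_t)-c(x)-bt$ are interior to $B\times[0,1]$. Lemma C.2 gives (i).

Suppose instead that $h$ is affine on $\Xi$. Then a minimizer of the average of finitely many functions $H+R_{\mu_j}$ minimizes each of them. By compactness of $U$, they all have a common minimizer, which gives (ii). $\square$

**Lemma C.4** (Exchange)**.** *Let $m,\xi,\lambda>0$. Let $D_j\to D$ and $G_j\to G$ be weakly convergent distributions with $\tilde D_j\ge\lambda\tilde G_j$. Let $H$ be finite and convex, and suppose that one point $u$ minimizes $H+R_{\mu_j}$ for all large $j$, where*
$$\mu_j=mD_j+\xi G_j+\lambda mG.$$
*Then for every $\delta\in(0,1)$, the point $u$ minimizes $H+R_\nu$ for a measure $\nu$ of the same mass as the $\mu_j$ such that, for some $j$,*
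$$\nu\ge(1-\delta)\nu_j,\qquad\nu_j=mD+(\xi+\lambda m)G_j.$$

*Proof.* Extend $H$ by $+\infty$ outside $U$, and consider only large indices. Let $\mathcal K\subseteq\mathbb R^d$ be the union of $\partial(H+R_\nu)(u)$ over all $\nu\ge0$ of the given mass. This set is convex and contains $0$. Hence
$$\mathcal V=\{v:\ tv\text{ and }-tv\text{ lie in }\mathcal K\text{ for some }t>0\}$$
is a linear subspace, and $\mathcal K$ contains a neighborhood of $0$ in $\mathcal V$.

Put $A_j=D_j-\lambda G_j$ and $A=D-\lambda G$. Although $A_j$ is signed, its noisy image is nonnegative, so $R_{A_j}$ is convex. This is where convexity on every observation is needed. Let $\Phi_j=H+R_{(\xi+\lambda m)G_j+\lambda mG}$. Then
$$H+R_{\mu_j}=\Phi_j+mR_{A_j},\qquad H+R_{\nu_j}=\Phi_j+mR_A.$$
By optimality of $u$, there is $a_j\in\partial R_{A_j}(u)$ with $-ma_j\in\partial\Phi_j(u)$.

For two indices $j,k$ and small $|t|$, the measure $\frac12(\mu_j+\mu_k)+t(A_j-A_k)$ is nonnegative, because $m,\xi>0$. It has the given mass, and its objective is
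$$\tfrac12\Phi_j+\tfrac12\Phi_k+(\tfrac m2+t)R_{A_j}+(\tfrac m2-t)R_{A_k}.$$
This function has the subgradient $t(a_j-a_k)$ at $u$. Thus $a_j-a_k\in\mathcal V$.

Since $R_{A_j}\to R_A$ locally uniformly, the $a_j$ are bounded. Along a subsequence, they converge to some $a\in\partial R_A(u)$. The vectors $v_j=m(a-a_j)$ lie in $\partial(H+R_{\nu_j})(u)$. They also lie in the closed subspace $\mathcal V$, and they tend to zero along the subsequence.

For some $j$, we therefore have $-\frac{1-\delta}{\delta}v_j\in\mathcal K$. Say this vector is a subgradient of $H+R_{\nu'}$ at $u$. For $\nu=(1-\delta)\nu_j+\delta\nu'$, we obtain $0\in\partial(H+R_\nu)(u)$. $\square$

**Lemma C.5.** *Let $l\le r$, with $l$ not too high and $r$ not too low. Let $\Omega\subseteq[l,r)$ be measurable. Suppose that $F\le1-\alpha+\gamma$ on $\Omega$, and $F\ge1-\alpha-\gamma$ on $[l,r)\setminus\Omega$. Then $\tau=l+\mathrm{Leb}(\Omega)$ is $\gamma$-valid.*

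*Proof.* If $\tau$ is too low, then $\tau<r$. By right-continuity, $\Omega\supseteq[l,\tau')$ for some $\tau'>\tau$. If $\tau$ is too high, then $\tau>l$ and $\Omega\subseteq[l,\tau')$ for some $\tau'\in[l,\tau)$. Both conclusions contradict the definition of $\tau$. $\square$

The last lemma builds a loss one coordinate at a time. The $i$-th *query* consists of:

- a variable $T_i$, which is $\tilde S$, $\bar S$, or an independent uniform variable on $[0,1]$;
- an open set $O_i\subseteq\mathbb R^{i-1}$ of values of $u_{<i}$ for which the query is active;
- a bounded function $y_i(u_{<i};s,\tilde Y)$, smooth in $(u_{<i},s)$ for $u_{<i}\in O_i$.

Its *level* is $\mathbb Ey_i$. We require all levels to lie in $[\zeta,1-\zeta]$, for a fixed $\zeta>0$ and all $P$.

Choose a smooth function $\omega_i:\mathbb R^{i-1}\to[0,1]$ that is positive exactly on $O_i$. We require that $\omega_i$ and $\omega_iy_i$, extended by zero, are jointly continuous and have uniformly bounded first and second derivatives in $u_{<i}$. Such a function exists: take countably many smooth bumps, compactly supported in $O_i$, whose positivity sets cover $O_i$, and sum them with sufficiently small positive coefficients. The *answer* to an active query is $\theta_i=u_i/\omega_i(u_{<i})$. It is smooth on $O_i\times\mathbb R$, so later queries may be defined through it.

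**Lemma C.6.** *For any $d$ queries and any $\delta\in(0,\zeta)$, there is a loss satisfying Assumption 2.1 with the following property. For every $P$, every risk minimizer and every query that is active there, $\theta_i\in[0,1]$ and*
$$\mathbb P\{T_i<\theta_i\}-\delta\le\mathbb Ey_i\le\mathbb P\{T_i\le\theta_i\}+\delta.$$

*Proof.* Choose a large constant $A$ and then a small constant $\lambda>0$. Define
$$\phi_i=\mathbb E\big[(u_i-\omega_iT_i)_+\mid s,\tilde Y\big]+A\sqrt{(u_i-A\omega_iy_i)^2+A^4\omega_i^2},\qquad L=\sum_{i=1}^d\lambda^i\Big(\phi_i+\frac\delta8u_i^2\Big).$$
This loss is continuous.

*Convexity.* Each $\phi_i$ is a convex Lipschitz function of $(u_i,\omega_i,\omega_iy_i)$. It is therefore a supremum of affine functions of these three quantities, with uniformly bounded slopes. By the derivative bounds, there is a constant $C$ such that, for every observation, $\phi_i$ is $C$-Lipschitz in $u$ and $\phi_i+C\|u_{<i}\|^2$ is convex. Choose $\lambda$ so that $C\sum_{j>i}\lambda^j\le\lambda^i\delta/8$ for all $i$. Then $L$ is convex.

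Since $\phi_i\ge0$ and $L(0;\cdot)$ is bounded, all risk minimizers over $\mathbb R^d$ lie in one closed ball. We take this ball as $U$.

*Accuracy.* Fix a minimizer and an active query $i$. Hold $u_{<i}$ fixed, and consider the convex function $u_i\mapsto\mathbb E\phi_i+\delta u_i^2/8$. Earlier terms of $L$ do not involve $u_i$, and the later terms together are $(\lambda^i\delta/8)$-Lipschitz in $u_i$. So at the minimizer, this function has left derivative at most $\delta/8$ and right derivative at least $-\delta/8$.

At $u_i=\omega_i\theta$, its right derivative is
$$\mathbb P\{T_i\le\theta\}+\mathbb E\,\frac{\theta/A-y_i}{\sqrt{1+(\theta-Ay_i)^2/A^4}}+\frac\delta4\omega_i\theta.$$
The left derivative has $\mathbb P\{T_i<\theta\}$ as its first term. Since $y_i$ is bounded, we can choose $A$ so that the sum of the last two terms is within $\delta/2$ of $-\mathbb Ey_i$ for all $\theta\in[0,1]$.

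The right derivative at $\theta=1$ is then at least $\zeta-\delta/2>\delta/8$. Likewise, the left derivative at $\theta=0$ is less than $-\delta/8$. Convexity forces $\theta_i\in[0,1]$, and the two derivative inequalities give the claim. $\square$
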